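# Game Theory with Simulation in the Presence of Conversation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI agent that can be simulated can usually also be talked to. How does this change what simulation achieves? We study mixed-strategy simulation, in which one player may pay to learn the other's mixed strategy and then best-responds, breaking ties in his favour. Before a finite two-player game is played, we let the simulator send a free prompt and receive a free reply. With a continuum of prompts, we determine all equilibrium payoffs, for every game and every positive cost: simulation leads to Stackelberg payoffs, and its absence leads to Nash payoffs. Simulation then introduces Pareto-improving equilibria if and only if some Stackelberg equilibrium strictly Pareto-dominates every Nash equilibrium. Two prompts suffice for the "if" direction, while the "only if" direction can fail for every finite number of prompts. If the simulator strictly prefers every Stackelberg outcome, net of the cost, to every Nash outcome, then a small compulsory rate of simulation and sufficiently many prompts leave only Stackelberg outcomes. The classification extends to finite games with private information.

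## 1 Introduction

The behaviour of an AI agent can sometimes be predicted by inspecting or running its code. This could let the agent make credible commitments, provided that somebody is willing to pay for the inspection.

Kovařík, Sauerberg, Hammond and Conitzer [1] study this possibility when the agent's random choices cannot be predicted, so that simulation reveals only its mixed strategy. They show that simulation is useless in the basic trust game, that it helps in certain other classes of games, and that deciding whether it helps is NP-hard. They conclude that a concise general description of its effects is unlikely.

We ask what happens when the simulator can also talk to the agent. In the games we consider, talk alone yields nothing outside the convex hull of the Nash payoffs. But a player who has simulated the agent knows which prompts it responds to, so she can *prove to the agent that she has simulated it*. With enough prompts, this leads to a short description of all equilibrium payoffs of all finite games.

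### 1.1 Illustrative Example

Bob chooses a robot to play the following game with Alice, who may pay $c>0$ to learn its defection probability $q$. The game is the partial-trust game of [1], with Bob's payoffs in the middle row changed.

| | Cooperate | Defect |
|---|---|---|
| Full Trust | $20,\ 20$ | $-100,\ 100$ |
| Partial Trust | $10,\ 15$ | $-25,\ 50$ |
| Walk Out | $0,\ 0$ | $0,\ 0$ |

Every Nash equilibrium pays $(0,0)$. An Alice who knows $q$ trusts fully up to $q=2/17$, trusts partially up to $q=2/7$, and otherwise walks out. Bob's resulting payoff $V(q)$ satisfies $V(2/17)=500/17$, $V(2/7)=25$ and $V(1)=0$. His optimal commitment, $q=2/17$, gives Alice $100/17$, so it would benefit both players.

*A silent robot is never simulated.* Suppose Alice simulates with probability $p>0$. Bob maximises $pV(q)$ plus a nondecreasing affine function of $q$. His maximisers lie in $\{2/17\}\cup[2/7,1]$, and if one exceeds $2/7$, then $q=1$ is also a maximiser. The chord of $V$ between $2/17$ and $1$ has height $500/21<25$ at $2/7$, so its endpoints cannot both be maximisers. Hence either Partial Trust or Walk Out is a best response to every robot Bob uses, and simulation is not worth any positive cost.

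*One bit of talk is enough.* Now let Alice send the robot a bit. Bob chooses one of the two bits uniformly as a password. The robot uses $q=2/17$ on hearing the password and defects otherwise. Without simulation, Alice earns at most $50/17$. For $c\le 50/17$, it is therefore an equilibrium for her to always simulate and for Bob to receive his full commitment value.

*More talk rules out other outcomes.* With many prompts, Bob can choose a password that an uninformed Alice almost never sends. He can then treat informed and uninformed Alices separately, as long as the informed one prefers to use the password. If she is willing to pay $c$, this constraint has slack $c$. Our main argument uses this slack to show that Bob must be optimising against each of the two separately.

### 1.2 Outline and Contributions

Sections 2 and 3 give the background and the model. Section 4 classifies the equilibrium payoffs for a continuum of prompts (Theorem 1). The classification follows from an estimate that also covers $k$ prompts, with error $O(1/(ck))$ in any fixed game.

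Section 5 determines when simulation helps (Theorem 2) and gives a condition under which it eliminates all non-Stackelberg outcomes (Theorem 3). It then shows that the classification can fail when $c\le 1/k$, and extends it to private information (Theorem 4). Sections 6 and 7 discuss earlier work and limitations. The appendix contains the full proofs.

## 2 Background

Let $G=(S_1,S_2,u)$ be a finite game between Alice (player 1) and Bob (player 2). Fix $L>0$ such that each player's payoffs lie in an interval of length $L$. Let $v$ be Alice's maxmin value in mixed strategies, and let $n_i$ be player $i$'s highest payoff in a Nash equilibrium (NE) of $G$. Note that $n_1\ge v$.

A **Stackelberg equilibrium** (SE) is a pair $(a,\sigma)\in S_1\times\Delta(S_2)$ that maximises $u_2(a,\sigma)$ subject to $a$ being a best response to $\sigma$. We write $V^*$ for this maximum, and $s^-$ and $s^+$ for Alice's lowest and highest SE payoffs.

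A distribution $\pi\in\Delta(S_1\times S_2)$ is **obedient** if
$$\sum_b \pi(a,b)\,[u_1(a,b)-u_1(a',b)]\ge0\qquad\text{for all }a,a'\in S_1 .$$
The payoff pairs of obedient distributions form a polytope $\mathcal O$. Conditioning on $a$ shows that $\mathcal O$ is the convex hull of the pairs $u(a,\sigma)$ in which $a$ is a best response to $\sigma$. Hence Bob's highest payoff in $\mathcal O$ is $V^*$, as observed by Conitzer and Korzhyk [2], and it is attained exactly on
$$[s^-,s^+]\times\{V^*\}.$$
We call these points **Stackelberg payoffs**.

## 3 Simulation with Conversation

### 3.1 Definitions

Let the set of prompts $M$ be either finite, with at least two elements, or $[0,1]$. Put $\eta=1/|M|$ in the first case and $\eta=0$ in the second.

In the **conversation game** $G^M$, Alice sends a prompt $m\in M$, the robot sends a reply $r\in S_1$, and then they play $G$. Messages do not affect payoffs. A pure strategy of Alice consists of a prompt and a map $f$ from replies to actions. We call her mixed strategies $x$ **blind strategies**. A **robot** is a Borel map $\rho:M\to\Delta(S_1\times S_2)$, giving the joint law of its reply and its action after each prompt. Bob's **regret** is
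$$g(x,\rho)=\sup_{\rho'}u_2(x,\rho')-u_2(x,\rho).$$

In the **simulation game**, Bob randomises over robots. Alice either plays blindly or pays $c>0$ to learn the chosen robot. In the latter case she best-responds, breaking ties in Bob's favour. We write $(W(\rho),V(\rho))$ for the resulting payoffs before the cost is deducted. In particular, $W(\rho)=\sup_xu_1(x,\rho)$, which is convex in $\rho$.

For finite $M$, this is the mixed-strategy simulation game of [1] with base game $G^M$. For $M=[0,1]$ we need two conventions. Since best responses may not exist, $(W(\rho),V(\rho))$ is the lexicographic maximum of the closure of the set of payoff pairs that Alice's pure strategies yield against $\rho$. Bob randomises by choosing a jointly measurable family $(\rho_\omega)$, with $\omega$ uniform on $[0,1)$, whose simulation payoffs are measurable in $\omega$.

Given a strategy profile, we write:

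- $p$ for the probability that Alice simulates, and $x$ for her blind strategy (arbitrary if $p=1$);
- $y=\mathbb E\,(W(\rho_\omega),V(\rho_\omega))$ for the expected simulation payoffs;
- $\bar\rho=\mathbb E\,\rho_\omega$ for the **average robot**.

The players' payoffs are then
$$p\,(y_1-c,\ y_2)+(1-p)\,u(x,\bar\rho).$$
Alice is best-responding exactly when
$$p>0\ \Rightarrow\ y_1-c\ge W(\bar\rho),\qquad p<1\ \Rightarrow\ u_1(x,\bar\rho)=W(\bar\rho)\ge y_1-c. \tag{1}$$

A **simulation equilibrium** is an NE with $p>0$. Following [1], simulation **introduces Pareto-improving NE** if, for all sufficiently small $c$, some NE of the simulation game is strictly better for both players than every NE of $G^M$.

### 3.2 Basic Properties

Let $\mathcal N$ be the set of NE payoffs of $G^M$, which we call **Nash payoffs**.

**Lemma 3.1 (Talk alone).**

1. $\mathcal N$ contains the NE payoffs of $G$ and lies in their convex hull.
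2. For every $\gamma>0$ there is $\delta_0>0$, independent of $M$, such that if $x$ is a best response to $\rho$ and $g(x,\rho)\le\delta_0$, then $u_1(x,\rho)\le n_1+\gamma$.

**Lemma 3.2 (Simulation payoffs).** Every robot satisfies $(W(\rho),V(\rho))\in\mathcal O$.

**Lemma 3.3 (Adding a password).** Let $x$ be a blind strategy, $\rho$ a robot, and $z\in\mathcal O$ a point with $z_1\ge W(\rho)$. Then some robot $\rho'$ satisfies
$$W(\rho')=z_1,\qquad V(\rho')\ge z_2,\qquad u_2(x,\rho')\ge u_2(x,\rho)-\eta L .$$

## 4 Classification of Equilibria

The following estimate says that Bob cannot sacrifice much against either an informed or an uninformed Alice.

**Proposition 4.1 (Separation).** For every $G$, $M$ and $c>0$, every simulation equilibrium satisfies
$$p\,(V^*-y_2)+(1-p)\,g(x,\bar\rho)\ \le\ (1-p)\,\eta L\left(1+\frac Lc\right). \tag{2}$$
Both terms on the left are nonnegative.

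*Proof sketch.* Bob can submit the average robot. This changes nothing against blind play, but it lowers a simulator's payoff by at least $c$, because she cannot predict the robot's internal randomisation. A password then restores the old simulation payoffs. The margin of $c$ lets Bob move the password behaviour towards an SE, and the remaining behaviour towards a best response to $x$, while keeping the password attractive. ∎

**Theorem 1 (Nash or Stackelberg).** Let $G$ be a finite two-player game, $M=[0,1]$ and $c>0$. The simulation probabilities and payoffs that occur in NE of the simulation game are exactly the following.

1. $p=0$, with any payoff in $\mathcal N$.
2. $p=1$, with payoff $(s-c,V^*)$, where $s\in[s^-,s^+]$ and $s-c\ge v$.
3. Any $p\in(0,1)$, with payoff $p\,(s-c,V^*)+(1-p)\,z$, where $s\in[s^-,s^+]$, $z\in\mathcal N$ and $z_1=s-c$.

*Proof sketch.* The right side of (2) is zero, which gives necessity. For sufficiency, Bob hides Stackelberg play behind a uniformly random password. On other prompts, the robot holds Alice to $v$ in case 2 and plays an NE in case 3. ∎

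The theorem needs neither generic payoffs nor a small cost. Case 3 requires Alice's Nash payoff to equal her net Stackelberg payoff exactly. For example, if $G$ has a unique NE payoff and a unique SE payoff, Alice can randomise over whether to simulate at no more than one value of $c$.

**Corollary 4.2.** For $M=[0,1]$, a simulation equilibrium exists if and only if
$$c\le s^+-v.$$
For rational inputs, this can be decided, and such an equilibrium found, in polynomial time.

## 5 Effects of Conversation on Players' Welfare

### 5.1 When Simulation Helps

**Theorem 2 (Simulation helps when commitment does).** Consider the condition that some SE of $G$ is strictly better for both players than every NE of $G$, that is,
$$s^+>n_1\quad\text{and}\quad V^*>n_2. \tag{3}$$

1. If (3) holds, simulation introduces Pareto-improving NE in $G^M$ for every $M$, including $|M|=2$.
2. For $M=[0,1]$, condition (3) is also necessary.

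*Proof sketch.* The password construction of Section 1.1 works whenever $c\le(1-\eta)(s^+-v)$. Necessity follows from Theorem 1. ∎

Section 1.1 shows that (3) is not sufficient without conversation. In the generalised partial-trust games of [1, §5.2], all NE pay $(0,0)$ and $V^*>0$, so (3) reduces to $s^+>0$. In the trust-and-coordination games of [1, §5.3], the only NE is to opt out, and every SE is better for both players. A one-bit prompt therefore removes the additional payoff assumptions of the positive result there. In the basic trust game, $s^+=v$, and simulation remains useless with a continuum of prompts.

### 5.2 Eliminating the Old Equilibria

An NE of the base game always survives the introduction of simulation [1]. So the existence of a better equilibrium does not tell us that it will be played. With conversation, a little compulsory simulation can settle the matter. In the **$\varepsilon$-audited game**, Alice is restricted to $p\ge\varepsilon$.

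**Theorem 3 (Rare audits force Stackelberg play).** Suppose that $0<c<s^--n_1$. There is $\delta>0$, depending only on $G$ and $c$, such that the following holds whenever $0<\varepsilon\le\delta$ and $\eta\le\delta\varepsilon$. The $\varepsilon$-audited game has an NE, and every NE has $p=1$ and payoff $(s-c,V^*)$ for some $s\in[s^-,s^+]$.

*Proof sketch.* If $p<1$, blind play is close to an NE, while the audits make Bob offer nearly Stackelberg payoffs to a simulator. Alice then strictly prefers to simulate. ∎

The conclusion is exact even for finite $M$. Audits alone do not have this effect. In the silent game of Section 1.1, for any $\varepsilon\le1/2$, let Alice simulate with probability $\varepsilon$, trust partially with probability $\varepsilon$, and otherwise walk out. Bob earns $\varepsilon(V(q)+15+35q)$, which is maximised at $q=2/7$. This gives an NE of the audited game whose payoffs tend to $(0,0)$ with $\varepsilon$.

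### 5.3 Few Prompts or Very Cheap Simulation

The bound (2) is small when $c|M|$ is large. Some such condition is necessary.

**Proposition 5.1.** There is a $3\times5$ game $G$ with the following properties.

1. Its unique NE pays $(0,0)$, and every SE pays $(0,13/2)$. For $M=[0,1]$ and any $c>0$, every NE of the simulation game pays $(0,0)$.
2. For every finite $|M|=k\ge2$ and every $0<c\le1/k$, there is a simulation equilibrium with payoff $\bigl(2-c,\ 4-\frac{3}{2k}\bigr)$.

*Proof sketch.* Exploiting a blind Alice would improve an informed Alice's options, which would force Bob to offer her more behind the password. When $c\le1/k$, this can sustain blind play that is far from Nash. ∎

Thus part 2 of Theorem 2 fails for every finite $M$, and enlarging the set of prompts can remove an equilibrium that benefits both players.

### 5.4 Private Information

Suppose that Alice learns a type $\theta$ before deciding whether to simulate, and that the robot learns a state $\xi$ before replying. The pair $(\theta,\xi)$ has a commonly known distribution on a finite set and may affect both payoffs. Type $\theta$ has probability $\lambda_\theta>0$ and simulation cost $c_\theta>0$. Bob chooses the robot without knowing $\theta$ or $\xi$. A robot now assigns to each prompt a **behaviour**, which is a map from states to $\Delta(S_1\times S_2)$. Simulation reveals the robot but not the state. A superscript $\theta$ denotes conditioning on Alice's type.

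A **mechanism** is a family of behaviours $(\pi^\theta)$. As in Myerson [3], it is **incentive compatible** if each type $\theta$ finds it optimal to choose $\pi^\theta$ and play its reply, among all ways of choosing a behaviour from the family and responding to it. Let $\mathcal O^\Theta$ be the polytope of payoff vectors $(y^\theta)_\theta$ of such mechanisms.

**Theorem 4 (Optimal mechanisms and cheap talk).** Let $M=[0,1]$. The equilibrium payoffs, conditional on Alice's type, are exactly the vectors
$$\Bigl(p_\theta\,(y_1^\theta-c_\theta,\ y^\theta_2)+(1-p_\theta)\,u^\theta(x^\theta,\rho)\Bigr)_\theta$$
for which the probabilities $p_\theta$, vector $y$, blind strategies $x^\theta$ and robot $\rho$ satisfy:

- **(a)** $y$ maximises $\sum_\theta\lambda_\theta p_\theta\, y_2^\theta$ over $\mathcal O^\Theta$.
- **(b)** $\rho$ maximises $\sum_\theta\lambda_\theta(1-p_\theta)\,u_2^\theta(x^\theta,\cdot)$, and $x^\theta$ is a best response to $\rho$ whenever $p_\theta<1$.
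- **(c)** $y_1^\theta-c_\theta\ge W^\theta(\rho)$ if $p_\theta>0$, and $y_1^\theta-c_\theta\le W^\theta(\rho)$ if $p_\theta<1$.

*Proof sketch.* Use the argument for Theorem 1, with one password for each type. ∎

Those who simulate face Bob's optimal mechanism for their subpopulation, and the rest play a cheap-talk equilibrium for theirs. For example, suppose that Alice has one type and that the robot only sends a reply. This is the setting of Bayesian persuasion [4], except that the sender's commitment is costly to observe. A simulation equilibrium exists exactly when some sender-optimal signal is worth at least $c$ to the receiver, compared with no information.

## 6 Related Work

The closest work is [1], whose model we use. It builds on the pure-strategy simulation of Kovařík, Oesterheld and Conitzer [5]. The idea that Bob can induce simulation by randomising between equally good commitments appears in the coordination results and the hardness proof of [1]. Our existence construction supplies such commitments through prompts. The main new step is the converse, Proposition 4.1, which constrains every simulation equilibrium of every game.

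Imperfectly observed *pure* commitments have a long history. Bagwell [6] shows that noise destroys the value of commitment in pure equilibria. Van Damme and Hurkens [7] recover it approximately in a mixed equilibrium of generic games, which they single out using a theory of equilibrium selection. Várdy [8] finds a similar contrast between pure and mixed equilibria when observation is costly. Morgan and Várdy [9] show that costly observation destroys the value of commitment in many standard games, including Cournot competition. Korzhyk, Conitzer and Parr [10] treat mixed commitments that are observed with an exogenous probability. We know of no earlier classification for costly observation with communication.

Our proofs combine two older ideas. The password is a version of Robson's secret handshake [11]. Bob's incentive to take away the surplus that pays for an inspection is the force behind Diamond's paradox [12] and Katz's analysis of unread contracts [13]. Theorem 3 is related in spirit to Kuhle's result [14] that cheap scouting, together with trembles, destabilises the inferior equilibrium of a coordination game.

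## 7 Conclusion

With a continuum of prompts and one reply, costly mixed-strategy simulation produces only Stackelberg play and Nash play. Simulation can occur exactly when its cost is at most the simulator's largest Stackelberg surplus over her maxmin value. It introduces Pareto improvements exactly when mixed commitment does.

These results assume exact simulation, favourable tie-breaking and a single simulator. The classification also uses the robot's reply, which makes the set of simulation payoffs convex. We have not classified the equilibria for robots that cannot reply, or for a fixed finite set of prompts as the cost vanishes. Proposition 5.1 shows that the latter problem has a different answer.

## A Proofs for Section 3 (Basic Properties)

**Proof of Lemma 3.1.** An NE of $G$ gives an NE of $G^M$ in which both players send fixed messages and ignore what they hear.

Now let $x$ be a best response to $\rho$. Conditional on the messages $(m,r)$, the two actions are independent, with laws $\alpha_{m,r}$ and $\beta_{m,r}$. Let $e(\alpha,\beta)$ be the sum of the two players' gains from switching to a best response in $G$. This function is continuous and nonnegative, and it vanishes exactly at NE. Either player can keep their messages unchanged and best-respond after each $(m,r)$. Therefore
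$$\mathbb E\,e(\alpha_{m,r},\beta_{m,r})\le g(x,\rho).$$
If $g(x,\rho)=0$, play after almost every $(m,r)$ is an NE of $G$. This proves part 1.

For part 2, compactness gives $\kappa>0$ such that $e\ge\kappa$ wherever $u_1\ge n_1+\gamma/2$. By Markov's inequality,
$$u_1(x,\rho)\le n_1+\gamma/2+L\,g(x,\rho)/\kappa .$$
Take $\delta_0=\kappa\gamma/(2L)$. ∎

**Proof of Lemma 3.2.** Choose pure strategies $(m_j,f_j)$ whose payoffs against $\rho$ converge to $(W(\rho),V(\rho))$. Along a subsequence, $f_j=f$ is constant and $\rho(m_j)$ converges to some $\pi$. By continuity, $f$ yields $(W(\rho),V(\rho))$ against $\pi$, and no other response to $\pi$ gives Alice more than $W(\rho)$. So the law of $(f(r),b)$, for $(r,b)\sim\pi$, is obedient and has the required payoffs. ∎

**Proof of Lemma 3.3.** Some prompt $m^*$ is sent by $x$ with probability at most $\eta$. For $M=[0,1]$, this holds because a distribution has at most countably many atoms. Let $\rho'$ agree with $\rho$ except at $m^*$, where it uses an obedient distribution with payoff $z$. Bob loses at most $\eta L$ against $x$.

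Alice earns at most $z_1$ at $m^*$, by obedience, and at most $W(\rho)\le z_1$ elsewhere. Sending $m^*$ and playing the reply yields $z$. Hence $W(\rho')=z_1$, and favourable tie-breaking gives $V(\rho')\ge z_2$. These last two conclusions hold for any choice of $m^*$. ∎

## B Proofs for Section 4 (Classification)

**Proof of Proposition 4.1.** By Lemma 3.2 and convexity, $y\in\mathcal O$. In particular $y_2\le V^*$, so both terms on the left of (2) are nonnegative.

Fix any robot $\tau$ and put
$$t=\frac{c}{c+L},\qquad \rho=(1-t)\bar\rho+t\tau,\qquad z=(1-t)\,y+t\,(s^+,V^*)\in\mathcal O.$$
By (1), $W(\bar\rho)\le y_1-c$. Also $W(\tau)\le s^++L$ and $(1-t)c=tL$. Convexity of $W$ gives
$$W(\rho)\le(1-t)(y_1-c)+t(s^++L)=z_1 .$$
Lemma 3.3 therefore provides a robot that earns Bob at least
$$p\,[(1-t)y_2+tV^*]+(1-p)\,[(1-t)u_2(x,\bar\rho)+t\,u_2(x,\tau)-\eta L].$$
This cannot exceed his equilibrium payoff $py_2+(1-p)u_2(x,\bar\rho)$. Hence
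$$p(V^*-y_2)+(1-p)\,[u_2(x,\tau)-u_2(x,\bar\rho)]\le(1-p)\,\eta L/t .$$
Taking the supremum over $\tau$ gives (2). ∎

**Lemma B.1.** For any $M$, if $s\in[s^-,s^+]$ and $0<c\le(1-\eta)(s-v)$, then there is an NE with $p=1$ and payoff $(s-c,V^*)$.

*Proof.* By the minimax theorem, some $\beta\in\Delta(S_2)$ satisfies $\max_a u_1(a,\beta)=v$. Bob draws a password uniformly from $M$. At the password, his robot uses an obedient distribution with payoff $(s,V^*)$. Elsewhere it sends a fixed reply and plays $\beta$.

Since $s>v$, each such robot has simulation payoffs $(s,V^*)$. By Lemma 3.2, Bob cannot do better. Any blind strategy hits the password with probability $\eta$, so it earns Alice at most $\eta s+(1-\eta)v\le s-c$. ∎

**Proof of Theorem 1.** *Necessity.* If $p=0$, then $(x,\bar\rho)$ is an NE of $G^M$, which is case 1.

Let $p>0$. Since $\eta=0$, (2) gives $y_2=V^*$. Thus $y=(s,V^*)$ with $s\in[s^-,s^+]$. By (1), $s-c\ge W(\bar\rho)\ge v$, which gives case 2 if $p=1$. If $p<1$, then (2) also gives $g(x,\bar\rho)=0$. Together with (1), this shows that $z=u(x,\bar\rho)$ belongs to $\mathcal N$ and satisfies $z_1=s-c$. This is case 3.

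*Sufficiency.* In case 1, Bob always submits the robot of the relevant NE of $G^M$, and simulation costs Alice $c$ for no gain. Case 2 is Lemma B.1.

For case 3, take an NE $(x,\rho)$ of $G^M$ with payoff $z$. Let $\rho_\omega$ agree with $\rho$ except at the prompt $\omega$, where it uses an obedient distribution with payoff $(s,V^*)$. Since $W(\rho)=z_1<s$, every $\rho_\omega$ has simulation payoffs $(s,V^*)$. Almost surely $x$ sends $\omega$ with probability zero, so $\rho_\omega$ is also a best response to $x$. Bob is therefore best-responding for every $p$. Finally, $\bar\rho=\rho$ and $y_1-c=z_1=W(\rho)$, so (1) holds. ∎

**Proof of Corollary 4.2.** The proof of necessity above gives $s^+-c\ge v$ in every simulation equilibrium. Lemma B.1 gives the converse. Its equilibrium is specified by a minimax strategy and by an obedient distribution that maximises first $u_2$ and then $u_1$. Both can be found by linear programming, which also yields $v$ and $s^+$. ∎

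## C Proofs for Section 5 (Welfare)

**Proof of Theorem 2.** By Lemma 3.1, player $i$'s highest payoff in $\mathcal N$ is $n_i$. Under (3) we have $s^+>n_1\ge v$. For all sufficiently small $c$, Lemma B.1 gives an NE with payoff $(s^+-c,V^*)$, which exceeds $(n_1,n_2)$ in both coordinates.

Conversely, let $M=[0,1]$ and suppose that some NE exceeds $(n_1,n_2)$ in both coordinates. It falls under case 2 or 3 of Theorem 1. Alice gets at most $s^+-c$, and Bob gets at most $pV^*+(1-p)n_2$. This implies (3). ∎

**Proof of Theorem 3.** Put $\gamma=(s^--c-n_1)/3>0$ and $K=L(1+L/c)$. Choose $\delta_0$ as in Lemma 3.1. By compactness of $\mathcal O$, we may decrease it so that
$$z\in\mathcal O,\quad z_2\ge V^*-\delta_0\quad\Longrightarrow\quad z_1\ge s^--\gamma. \tag{4}$$
Let $\delta=\min\{1/2,\ \delta_0/(2K),\ \gamma/L\}$.

*Existence.* We have $(1-\eta)(s^--v)\ge s^--n_1-\eta L\ge c$. So Lemma B.1 gives an NE with $p=1$, which is also an NE of the audited game.

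*Every NE has $p=1$.* Suppose that $p<1$. Alice is free to change $x$ and to increase $p$, so
$$u_1(x,\bar\rho)=W(\bar\rho)\ge y_1-c. \tag{5}$$
We claim that both $g(x,\bar\rho)$ and $V^*-y_2$ are at most $\delta_0$.

If $p>\varepsilon$, Alice can also decrease $p$. Her payoff is affine in $p$, so the profile is an NE of the unrestricted game. Then (2) gives $g(x,\bar\rho)\le\eta K\le\delta_0$ and $V^*-y_2\le\eta K/\varepsilon\le\delta_0$.

If $p=\varepsilon$, switching robots loses Bob at most $L$ against a simulator, so $(1-\varepsilon)g(x,\bar\rho)\le\varepsilon L$. Thus $g(x,\bar\rho)\le2\delta L\le\delta_0$. Lemma 3.1 gives $W(\bar\rho)\le n_1+\gamma<s^-$. We can therefore apply Lemma 3.3 to $\bar\rho$ and $z=(s^-,V^*)$. The resulting deviation is unprofitable, so $\varepsilon(V^*-y_2)\le\eta L$. Hence $V^*-y_2\le\delta L\le\delta_0$, proving the claim.

The claim, (4) and Lemma 3.1 now give
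$$y_1-c\ \ge\ s^--\gamma-c\ =\ n_1+2\gamma\ >\ W(\bar\rho),$$
which contradicts (5). So $p=1$. Bob then maximises $V$, and he can attain $V^*$ by using his SE strategy after every prompt. Hence $y$ is a Stackelberg payoff. ∎

**Proof of Proposition 5.1.** Consider the following game.

| | $C$ | $D$ | $E$ | $F$ | $F'$ |
|---|---|---|---|---|---|
| $T$ | $2,\ 2$ | $0,\ 4$ | $-2,\ 0$ | $1,\ -1$ | $2,\ -1$ |
| $H$ | $0,\ -2$ | $0,\ -1$ | $-2,\ 7$ | $2,\ 6$ | $2,\ 6$ |
| $P$ | $2,\ -2$ | $4,\ -1$ | $0,\ 0$ | $0,\ -1$ | $0,\ -1$ |

*Part 1.* Column $D$ strictly dominates $C$, and $E$ strictly dominates $F$ and $F'$. After these deletions, $P$ is strictly dominant. So $(P,E)$ is the unique NE. Since $P$ guarantees $0$ and $E$ holds Alice to $0$, we have $v=0$.

Bob earns more than $4$ only against $H$. If $H$ is a best response to $\sigma$, it pays Alice at least $0$, so $\sigma(E)\le\sigma(F)+\sigma(F')$. Bob then earns at most $13/2$, with equality only if both sides equal $1/2$, in which case Alice earns $0$. The strategy $\frac12E+\frac12F$ attains this bound. So $s^+=v=0$, and Theorem 1 leaves only the payoff $(0,0)$.

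*Part 2.* Alice simulates with probability $1/2$. Otherwise she sends a uniformly random prompt and plays $T$ after every reply. Bob chooses a uniformly random password, and his robot always sends the same reply. At the password it plays $F$ with probability $ck$ and $F'$ otherwise. At other prompts it plays $C$.

Each such robot has simulation payoffs $(2,6)$. At any prompt, a blind Alice earns $2-c$ from $T$, $2/k$ from $H$, and $2-2/k$ from $P$. The first is the largest, so (1) holds. Twice Bob's payoff is
$$6+2(1-1/k)-1/k=8-3/k.$$

Now consider an arbitrary robot $\rho$. Let $m^*$ be the prompt chosen by a simulating Alice, and let $(a,b)$ be the resulting random outcome, so that $W(\rho)=\mathbb E\,u_1(a,b)$. Every column $b'$ satisfies $u_2(T,b')\le u_1(P,b')$. So at each prompt other than $m^*$, Bob earns at most $W(\rho)$ against $T$. Twice his payoff is therefore at most
$$\mathbb E\Bigl[u_2(a,b)+\bigl(1-\tfrac1k\bigr)u_1(a,b)+\tfrac1k\,u_2(T,b)\Bigr].$$
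The bracket equals $8-3/k\ge13/2$ at $(H,F)$ and $(H,F')$. It equals $5+2/k\le6$ at $(H,E)$ and $4+4/k\le6$ at $(T,D)$, and it is at most $4$ in every other cell. Thus Bob has no profitable deviation. ∎

**Proof of Theorem 4.** Let $L$ bound each player's payoff range over all types and states. We first extend Lemmas 3.2 and 3.3.

*Simulation payoffs lie in $\mathcal O^\Theta$.* Given a robot $\rho$, apply the limiting argument of Lemma 3.2 to each type $\theta$. It yields a behaviour in the closure of the range of $\rho$, together with a response $f^\theta$ that attains $(W^\theta(\rho),V^\theta(\rho))$. No type $\theta'$ can earn more than $W^{\theta'}(\rho)$ from this behaviour. Replacing each reply $r$ by $f^\theta(r)$ cannot increase what any type can earn. The resulting behaviours form an incentive compatible mechanism with the required payoffs.

*Adding passwords.* Given $z\in\mathcal O^\Theta$, overwrite $\rho$ at distinct prompts $m_\theta$ with the behaviours of an incentive compatible mechanism with payoff $z$. Call the result $\rho'$. Every type with $z_1^\theta\ge W^\theta(\rho)$ then has $W^\theta(\rho')=z_1^\theta$ and $V^\theta(\rho')\ge z_2^\theta$. Every other type has $W^\theta(\rho')\le W^\theta(\rho)$. Blind payoffs are unchanged if every blind strategy in use sends these prompts with probability zero.

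*Necessity.* In an equilibrium, let $y\in\mathcal O^\Theta$ be the expected simulation payoffs, and take $\rho=\bar\rho$. Alice's optimality gives (c) and her part of (b).

Put $c=\min_\theta c_\theta$ and $t=c/(c+L)$. Fix any $y^*\in\mathcal O^\Theta$ and any robot $\tau$, and let $z=(1-t)y+ty^*$. Every type with $p_\theta>0$ satisfies
$$W^\theta\bigl((1-t)\rho+t\tau\bigr)\le(1-t)(y_1^\theta-c)+t(y_1^{*\theta}+L)=z_1^\theta .$$
Add passwords for $z$ to $(1-t)\rho+t\tau$, at prompts that every $x^\theta$ sends with probability zero. Since this deviation is unprofitable,
$$\sum_\theta\lambda_\theta p_\theta\,(y_2^{*\theta}-y_2^\theta)+\sum_\theta\lambda_\theta(1-p_\theta)\bigl[u_2^\theta(x^\theta,\tau)-u_2^\theta(x^\theta,\rho)\bigr]\le0 .$$
Taking $\tau=\rho$ gives (a), and taking $y^*=y$ completes (b).

*Sufficiency.* Number the types $1,\dots,n$. Bob adds passwords for $y$ to $\rho$ at the prompts $m_\theta=(\theta-1+\omega)/n$. The average robot is $\rho$, and blind payoffs are almost surely unchanged.

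By (c), every type with $p_\theta>0$ has $W^\theta(\rho_\omega)=y_1^\theta$ and $V^\theta(\rho_\omega)\ge y_2^\theta$. Simulation payoffs lie in $\mathcal O^\Theta$, so (a) forces equality for these types. By (a) and (b), Bob maximises both parts of his payoff. By (b) and (c), the types with $p_\theta>0$ are best-responding. A type with $p_\theta=0$ earns $W^\theta(\rho)$, and simulation would give her at most $\max\{y_1^\theta,W^\theta(\rho)\}-c_\theta\le W^\theta(\rho)$. So the profile is an equilibrium with the stated payoffs. ∎
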